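\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Convergence for Lipschitz continuous control problems]{A short proof of the convergence theorem for Lipschitz continuous control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cho and Kim proved that the value function of a discounted control problem with $L$-Lipschitz controls converges locally uniformly, as $L\to\infty$, to the value function with measurable controls. We give a short proof that needs only Gronwall's inequality, dominated convergence and approximation by step functions. It uses an explicit formula that turns a step control into an $L$-Lipschitz control with any prescribed initial action. The same formula improves their rate of convergence and removes their hypotheses on the existence and regularity of an optimal control.
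\end{abstract}

\maketitle

\section{Introduction}

In continuous-time reinforcement learning, the state--action value function degenerates, because changing a measurable control at one instant does not change the reward. Kim and Yang~\cite{KY} and Kim, Shin and Yang~\cite{KSY} restore the dependence on the action by allowing only $L$-Lipschitz controls. The resulting function $Q^L(x,a)$ solves a Hamilton--Jacobi--Bellman (HJB) equation, and one wants to recover the classical value function $Q(x)$ from it as $L\to\infty$. Limits of this kind were treated by viscosity methods in~\cite{BEJ} and~\cite[Chapter VII, Theorem 4.1]{BCD}. A pointwise finite-horizon version is stated in~\cite[Theorem 4]{KY}, with a reference to~\cite{BCD} for the argument. Cho and Kim~\cite[Theorem 4.2]{CK} prove locally uniform convergence for bounded Lipschitz data, unbounded actions and any positive discount rate. They pass to half-relaxed limits and apply the stability theorem for such limits twice. They then use the fact that a semicontinuous supersolution of $-|D_au|=0$ does not depend on $a$, and conclude by the comparison principle for semicontinuous functions. They also give a rate~\cite[Theorem 4.9]{CK}, for which they construct optimal controls by semiconcavity and measurable selection. Rates for related singular perturbations appear in~\cite{CM}, under smoothness and strict convexity conditions that the present Hamiltonian does not satisfy.

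In this paper we prove the theorem of Cho and Kim without passing to the limit in an equation. Given a step control, we make it return to the initial action $a$, at speed $L$, at each switching time. The new control is admissible for $Q^L(x,a)$, and at every other time it agrees with the old one once $L$ is large. The theorem then follows from one chain of inequalities, \eqref{eq:main} below. Counting the switching times gives a rate at least as good as that of~\cite{CK}, with no optimal control involved.

The ingredients are classical. Approximation by step controls and continuity with respect to the control are standard in control theory; see for instance~\cite{Warga} and~\cite[Appendix B]{BT}. For the rate we use the construction behind the chattering lemma~\cite{Berk}. Guerra and Sarychev~\cite[Section 7]{GS}, studying a different problem, also pass from step controls with a bounded number of jumps to piecewise linear controls. Our contribution is to show that these tools suffice for both theorems of~\cite{CK}, and to obtain the sharper rate.

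\subsection*{Organization of paper}
Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:prop} contains two lemmas. The main theorem is proved in Section~\ref{sub:conv}, and the rate separately in Section~\ref{sub:rate}. Section~\ref{sec:gen} treats $\ell_p$ constraints, and Section~\ref{sec:dis} discusses sharpness. The appendix proves the textbook identification of value functions with viscosity solutions.

\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $t_+=\max\{t,0\}$.
\item $a,b\in\R^m$ are actions, and $\alpha,\beta$ are controls, that is, functions of time.
\item $C$ is a constant that may change from line to line.
\end{itemize}

\section{Setup and Preliminaries}\label{sec:pre}

The data are a discount rate $\gamma>0$, dynamics $f:\R^n\times\R^m\to\R^n$ and a reward $r:\R^n\times\R^m\to\R$. We work throughout under the standing assumption of~\cite{CK}.

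\begin{assumption}\label{ass:main}
The map $F:=(f,r)$ is bounded and Lipschitz continuous.
\end{assumption}

We can therefore fix $M$ such that
\begin{equation}\label{eq:M}
|F|\le M,\qquad |F(x,a)-F(y,b)|\le M\big(|x-y|+\min\{1,|a-b|\}\big).
\end{equation}
Let $\A$ be the set of measurable controls $\alpha:[0,\infty)\to\R^m$, and let $\A^L$ consist of the $L$-Lipschitz ones. For $x\in\R^n$ and $\alpha\in\A$, the trajectory and the payoff are given by
\[
x(t)=x+\int_0^t f(x(s),\alpha(s))\dd s,\qquad
J(x,\alpha):=\int_0^\infty e^{-\gamma s}r(x(s),\alpha(s))\dd s.
\]
The value functions are
\begin{equation}\label{eq:values}
Q(x):=\sup_{\alpha\in\A}J(x,\alpha),\qquad
Q^L(x,a):=\sup\{J(x,\alpha):\alpha\in\A^L,\ \alpha(0)=a\}.
\end{equation}
In particular $Q^L(x,a)\le Q(x)$. Their HJB equations are
\begin{align}
\gamma Q-\sup_{a\in\R^m}\big(D_xQ\cdot f(x,a)+r(x,a)\big)&=0,\label{eq:Q}\\
\gamma Q^L-D_xQ^L\cdot f(x,a)-L|D_aQ^L|-r(x,a)&=0.\label{eq:QL}
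\end{align}

\begin{proposition}\label{prop:id}
The function $Q$ is the only bounded continuous viscosity solution of~\eqref{eq:Q}. For each $L>0$, the function $Q^L$ is the only bounded continuous viscosity solution of~\eqref{eq:QL}.
\end{proposition}

This standard fact~\cite[Chapter III, Section 2]{BCD}, \cite{KSY} is also taken as known in~\cite{CK}. It concerns one equation at a time, and we use it only to restate our results in terms of viscosity solutions. A proof is included in Appendix~\ref{sec:app}.

The restriction to bounded solutions is implicit in~\cite[Theorem 4.2]{CK}, and it is necessary. If $f=0$ and $r=0$, then $e^{\gamma a_1/L}$ solves~\eqref{eq:QL} and tends to $1$, whereas $Q=0$.

\section{Some elementary properties of controls}\label{sec:prop}

\subsection{Continuity of the payoff}

\begin{lemma}\label{lem:cont}
If $x_k-y_k\to0$ and $\alpha_k-\beta_k\to0$ almost everywhere, then $J(x_k,\alpha_k)-J(y_k,\beta_k)\to0$. In particular, $Q$ is uniformly continuous.
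\end{lemma}

\begin{proof}
By~\eqref{eq:M}, Gronwall's inequality and dominated convergence, the two trajectories satisfy
\[
|x_k(t)-y_k(t)|\le e^{Mt}\Big(|x_k-y_k|+M\int_0^t\min\{1,|\alpha_k-\beta_k|\}\dd s\Big)\longrightarrow0
\]
for every $t$. Hence $r(x_k(t),\alpha_k(t))-r(y_k(t),\beta_k(t))\to0$ almost everywhere, and dominated convergence gives the first claim. Since $\alpha_k=\beta_k$ may be any sequence, $|Q(x_k)-Q(y_k)|\le\sup_\alpha|J(x_k,\alpha)-J(y_k,\alpha)|\to0$.
\end{proof}

\subsection{From step controls to Lipschitz controls}

A \emph{step control} with \emph{nodes} $0=t_0<t_1<\cdots\to\infty$ is a control that is constant on each $[t_j,t_{j+1})$. Every measurable control is an almost everywhere limit of step controls~\cite[Chapter 1, Theorem 4.3]{SS}.

Given a step control $\alpha$, let $d(s):=\min_j|s-t_j|$. For $L>0$ and $a\in\R^m$, define
\begin{equation}\label{eq:ramp}
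\alpha^{L,a}(s):=a+\min\big\{Ld(s),\,|\alpha(s)-a|\big\}\,\frac{\alpha(s)-a}{|\alpha(s)-a|},
\end{equation}
with $\alpha^{L,a}(s):=a$ if $\alpha(s)=a$.

\begin{lemma}\label{lem:ramp}
The control $\alpha^{L,a}$ belongs to $\A^L$ and starts at $a$. It equals $\alpha(s)$ whenever $Ld(s)\ge|\alpha(s)-a|$.
\end{lemma}

\begin{proof}
Between consecutive nodes, $\alpha^{L,a}-a$ is a fixed unit vector times an $L$-Lipschitz scalar function that vanishes at both nodes. This proves the first claim. The second is immediate from~\eqref{eq:ramp}.
\end{proof}

\section{Convergence of $Q^L$ to $Q$}

\subsection{General convergence result}\label{sub:conv}

\begin{theorem}[{\cite[Theorem 4.2]{CK}}]\label{thm:conv}
Let Assumption~\ref{ass:main} hold and let $\gamma>0$. Let $Q$ and $Q^L$ be the value functions~\eqref{eq:values}, or equivalently the bounded viscosity solutions of~\eqref{eq:Q} and~\eqref{eq:QL}. Then $Q^L(x,a)\to Q(x)$ locally uniformly on $\R^n\times\R^m$ as $L\to\infty$.
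\end{theorem}

\begin{proof}
By compactness, it suffices to show that $Q(x_k)-Q^{L_k}(x_k,a_k)\to0$ whenever $L_k\to\infty$ and $(x_k,a_k)\to(x,a)$. Let $\alpha$ be a step control. By Lemma~\ref{lem:ramp}, the control $\alpha^{L_k,a_k}$ is admissible for $Q^{L_k}(x_k,a_k)$, and it converges to $\alpha$ at every time other than a node. Lemma~\ref{lem:cont} therefore gives
\begin{equation}\label{eq:main}
0\le Q(x_k)-Q^{L_k}(x_k,a_k)\le Q(x_k)-J(x_k,\alpha^{L_k,a_k})\longrightarrow Q(x)-J(x,\alpha).
\end{equation}
Every control is an almost everywhere limit of step controls. So, by Lemma~\ref{lem:cont} again, the infimum of the right-hand side over step controls is zero.
\end{proof}

\subsection{Rate of convergence for decaying data}\label{sub:rate}

Of the additional hypotheses in~\cite[Assumptions 4.3, 4.6 and 4.7]{CK}, we keep only the second.

\begin{assumption}\label{ass:decay}
There are $C,\sigma>0$ such that $|F(x,b)|\le C|b|^{-\sigma}$ for all $x$ and all $b\ne0$.
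\end{assumption}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:main} and~\ref{ass:decay} hold, and let $\gamma>\gamma_0$, where $\gamma_0$ is the Lipschitz constant of $f$ in $x$. For every $R>0$ there is $C$ such that, for all $x\in\R^n$, $|a|\le R$ and $L\ge2$,
\[
0\le Q(x)-Q^L(x,a)\le Ch,\qquad\text{where}\quad
h:=\begin{cases}
L^{-\sigma/(1+\sigma)}&\text{if }\sigma<1,\\
\sqrt{(\log L)/L}&\text{if }\sigma=1,\\
L^{-1/2}&\text{if }\sigma>1.
\end{cases}
\]
\end{theorem}

In every case $h=O(L^{-\sigma/2}\log L+L^{-1/2})$. The bound in~\cite[Theorem 4.9]{CK} consists of these two terms and a third one that depends on the regularity of an optimal control, and it is stated for $\gamma\ge\|f\|_{\mathrm{Lip}}+1$. Thus Theorem~\ref{thm:rate} implies that result.

\begin{proof}
All constants below depend only on the data and on $R$. In each of the three cases $h\le1$, and direct integration gives
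\begin{equation}\label{eq:h}
\int_0^h(1+Ls)^{-\sigma}\dd s\le Ch^2.
\end{equation}
Fix any $\alpha\in\A$, with trajectory $x(\cdot)$ starting at $x$. Put $I_k:=[kh,(k+1)h)$ and $F_k:=F(x(kh),\cdot)$.

The mean of $F_k(\alpha(s))$ over $I_k$ lies in the closed convex hull of $F_k(\R^m)\subset\R^{n+1}$. By Carath\'eodory's theorem, it is within distance $h$ of a convex combination $\sum_{i=1}^{n+2}\lambda_iF_k(b_i)$. Divide $I_k$ into consecutive subintervals of lengths $\lambda_ih$, and set $\bar\alpha=b_i$ on the $i$th one. Doing this for every $k$ defines a step control $\bar\alpha$, whose nodes are the endpoints of these subintervals, with
\begin{equation}\label{eq:chatter}
\Big|\int_{I_k}\big(F_k(\bar\alpha)-F_k(\alpha)\big)\dd s\Big|\le h^2.
\end{equation}

Let $\beta:=\bar\alpha^{L,a}$. By~\eqref{eq:ramp}, either $\beta(s)=\bar\alpha(s)$ or both points are at distance at least $Ld(s)$ from $a$. Since $F$ is bounded and $|a|\le R$, Assumption~\ref{ass:decay} gives $|F_k(b)|\le C(1+|b-a|)^{-\sigma}$. Applying~\eqref{eq:h} on each half of each subinterval, we obtain
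\begin{equation}\label{eq:switch}
\int_{I_k}|F_k(\beta)-F_k(\bar\alpha)|\dd s\le C\int_{I_k}(1+Ld(s))^{-\sigma}\dd s\le Ch^2.
\end{equation}
Now set
\[
E(t)=(E_f(t),E_r(t)):=\int_0^t\big(F(x(s),\beta(s))-F(x(s),\alpha(s))\big)\dd s.
\]
On $I_k$ we have $|F(x(s),\cdot)-F_k|\le M^2h$. Together with~\eqref{eq:chatter} and~\eqref{eq:switch}, this gives $|E((k+1)h)-E(kh)|\le Ch^2$. Since $E$ is $2M$-Lipschitz, it follows that $|E(t)|\le Ch(1+t)$ for all $t$.

Let $y(\cdot)$ be the trajectory of $\beta$ starting at $x$. Then $|y(t)-x(t)|\le|E_f(t)|+\gamma_0\int_0^t|y(s)-x(s)|\dd s$, so Gronwall's inequality gives $|y(t)-x(t)|\le Ch(1+t)e^{\gamma_0t}$. Integrating $e^{-\gamma t}E_r'(t)$ by parts and using $\gamma>\gamma_0$, we find
\[
|J(x,\beta)-J(x,\alpha)|\le\int_0^\infty e^{-\gamma t}\big(M|y(t)-x(t)|+\gamma|E_r(t)|\big)\dd t\le Ch.
\]
By Lemma~\ref{lem:ramp}, $J(x,\beta)\le Q^L(x,a)$. Taking the supremum over $\alpha$ proves the theorem.
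\end{proof}

\section{Generalized Lipschitz constraints}\label{sec:gen}

The extension to $\ell_p$ constraints needs no new argument.

\begin{cor}[{\cite[Corollary 5.2]{CK}}]
Let Assumption~\ref{ass:main} hold, let $p\in[1,\infty]$ and $1/p+1/q=1$, and let $Q_p^L$ be the bounded viscosity solution of
\begin{equation}\label{eq:Qp}
\gamma Q_p^L-D_xQ_p^L\cdot f(x,a)-L\|D_aQ_p^L\|_q-r(x,a)=0.
\end{equation}
Then $Q_p^L(x,a)\to Q(x)$ locally uniformly as $L\to\infty$. Under the hypotheses of Theorem~\ref{thm:rate}, the same rate holds.
\end{cor}

\begin{proof}
By Appendix~\ref{sec:app}, $Q_p^L$ is the value function for controls that are $L$-Lipschitz in $\|\cdot\|_p$. Since $\|b\|_p\le\sqrt m\,|b|$, we have $Q^{L/\sqrt m}\le Q_p^L\le Q$. Now apply Theorems~\ref{thm:conv} and~\ref{thm:rate}.
\end{proof}

\section{Discussions}\label{sec:dis}

The rate in Theorem~\ref{thm:rate} balances the drift of the state between switches against the time spent switching. For $\sigma>1$ it cannot be improved under our assumptions, as the following example shows. We make no claim of sharpness for $\sigma\le1$ or for smoother data.

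Take $n=m=1$, $\gamma=2$, and
\[
f(x,a)=\operatorname{sgn}(a)\big(1-\big||a|-1\big|\big)_+,\qquad r(x,a)=(1-|x|)_+\,|f(x,a)|.
\]
Assumption~\ref{ass:decay} holds for every $\sigma$. Since $r\le1$, rapid alternation between $a=\pm1$ shows that $Q(0)=1/\gamma$.

Consider any control in $\A^L$, with $L\ge1$, and any closed time interval $I$ of length $h=L^{-1/2}$. The velocity $x'$ is $L$-Lipschitz, and $1-r$ is at least both $1-|x'|$ and $\min\{1,|x|\}$. If $|x'|\le1/2$ somewhere in $I$, then $|x'|\le3/4$ on a subinterval of length $1/(4L)$. Otherwise $x(\cdot)$ is monotone on $I$, and $|x(s)|\ge|s-s_0|/2$, where $s_0$ minimizes $|x|$ on $I$. In both cases $\int_I(1-r)\dd s\ge1/(16L)$. Hence, for every $a$,
\[
Q(0)-Q^L(0,a)\ge\frac1{16L}\sum_{k\ge1}e^{-\gamma kh}\ge\frac{e^{-\gamma}}{16\gamma}\,L^{-1/2}.
\]

\appendix

\section{Value functions and viscosity solutions}\label{sec:app}

We recall the classical proof of Proposition~\ref{prop:id}; compare~\cite[Chapter III]{BCD}. It is not needed for the convergence of the value functions~\eqref{eq:values}.

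Let $B\subset\R^m$ be nonempty and closed, and let $(g,\ell):\R^N\times B\to\R^N\times\R$ be bounded and Lipschitz. Let $V$ be the value function for the dynamics $g$ and the reward $\ell$, over measurable controls with values in $B$. We show that $V$ is the only bounded continuous viscosity solution of
\[
\gamma V-H(z,DV)=0,\qquad H(z,\xi):=\sup_{b\in B}\big(\xi\cdot g(z,b)+\ell(z,b)\big).
\]
For~\eqref{eq:Q}, take $B=\R^m$ and $(g,\ell)=(f,r)$. For~\eqref{eq:Qp}, which is~\eqref{eq:QL} when $p=2$, use the derivative of the action as the control: $z=(x,a)$, $B=\{\|b\|_p\le L\}$, $g(z,b)=(f(z),b)$ and $\ell(z,b)=r(z)$.

\subsection*{The value function is a solution}
The function $V$ is bounded, and it is uniformly continuous by the proof of Lemma~\ref{lem:cont}. Splitting controls at time $t$ gives $V=T_tV$, where
\[
T_t\varphi(z):=\sup_{\beta}\Big\{\int_0^te^{-\gamma s}\ell(z(s),\beta(s))\dd s+e^{-\gamma t}\varphi(z(t))\Big\}.
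\]
For $\varphi\in C^1$, the expression in braces equals $\varphi(z)+\int_0^te^{-\gamma s}(\ell+D\varphi\cdot g-\gamma\varphi)\dd s$, evaluated along the trajectory. Since $|z(s)-z|\le Cs$ for all controls,
\[
T_t\varphi(z)=\varphi(z)+t\big(H(z,D\varphi(z))-\gamma\varphi(z)\big)+o(t).
\]
If $\varphi$ touches $V$ from above at $z$, then $T_t\varphi(z)\ge T_tV(z)=\varphi(z)$ for small $t$, so $\gamma V(z)\le H(z,D\varphi(z))$. Touching from below reverses these inequalities.

\subsection*{Uniqueness}
Let $u$ and $v$ be bounded continuous solutions, one of which is $V$. Let $(z,w)$ maximize
\[
\Phi(z,w):=u(z)-v(w)-\frac{|z-w|^2}{2\varepsilon}-\varepsilon\big(|z|^2+|w|^2\big).
\]
From $\Phi(z,w)\ge\Phi(0,0)$ we get $|z-w|+\varepsilon|z|+\varepsilon|w|=O(\sqrt\varepsilon)$. Comparing with $\Phi(z,z)$ if $v=V$, and with $\Phi(w,w)$ if $u=V$, we get
\[
\frac{|z-w|^2}{2\varepsilon}\le|V(z)-V(w)|+\varepsilon(|z|+|w|)|z-w|\longrightarrow0\qquad\text{as }\varepsilon\to0.
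\]
With $\xi=(z-w)/\varepsilon$, the viscosity inequalities yield
\[
\gamma\big(u(z)-v(w)\big)\le H(z,\xi+2\varepsilon z)-H(w,\xi-2\varepsilon w)\le C\big((1+|\xi|)|z-w|+\varepsilon|z|+\varepsilon|w|\big)\longrightarrow0.
\]
For each fixed $\zeta$ we have $u(\zeta)-v(\zeta)-2\varepsilon|\zeta|^2\le\Phi(z,w)\le u(z)-v(w)$. Hence $u\le v$, and exchanging $u$ and $v$ gives $u=v$. \qed

\end{document}
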